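# Γ-robust linear complementarity problems with ellipsoidal uncertainty sets and indefinite perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the worst-case gap of a linear complementarity problem (LCP) with a positive semidefinite nominal matrix under Γ-ellipsoidal uncertainty. For the convex uncertainty set, Krebs, Müller, and Schmidt obtained a convex counterpart if only the LCP vector is uncertain, or if only the matrix is uncertain and all perturbation matrices are positive semidefinite. We extend this to the nonconvex uncertainty set and then admit additional, arbitrary perturbations. If each of these affects at most κ rows, the worst-case gap can be minimized up to a factor of 1 + ε by a number of second-order cone programs that depends only on κ and ε. Entrywise uncertainty in the whole matrix is covered by κ = 1. In dimension n, the number of programs is also at most $(kn)^{O(k)}$ for an explicit $k=O(\kappa/\varepsilon^2)$. Under the exponential time hypothesis, no algorithm achieves an exponent $O(k^{1-\eta})$ with η > 0. We also weaken the known conditions for the existence of solutions.

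*Keywords:* robust optimization; linear complementarity problems; ellipsoidal uncertainty sets; approximation schemes

## 1. Introduction

Equilibria in markets, games, and traffic networks are commonly described by linear complementarity problems (LCPs); see Cottle et al. (2009). The matrix M and the vector q of such a model usually have to be estimated. A robust approach asks for a point that is feasible for all data in a given set and has the smallest worst-case complementarity gap.

This approach goes back to Wu et al. (2011). Xie and Shanbhag (2016) derive convex counterparts for uncertain q, for semidefinite perturbations of M, and for uncertain Cholesky factors. For general perturbations, they obtain nonconvex programs, which they solve by branching. Krebs and Schmidt (2020) add the budget Γ of Bertsimas and Sim (2004) to box and $\ell_1$ uncertainty, and Biefel et al. (2022) study adjustable solutions.

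Our starting point is the paper by Krebs et al. (2022) on Γ-ellipsoidal sets. Its Theorems 2 and 5 give convex counterparts for the convex version of these sets. There, the nominal matrix is positive semidefinite, and either only q is uncertain or only M is uncertain with positive semidefinite perturbation matrices. This excludes a basic situation: a parameter that changes one off-diagonal entry of M has an indefinite perturbation matrix.

General tools do not close this gap. The reformulations of Marandi et al. (2022) concern constraints that are convex in every scenario. The approximation schemes of Vavasis (1992) and Mittal and Schulz (2013) are exponential in the rank of the nonconvex part, which is unbounded here.

We prove the following results for both the convex and the nonconvex uncertainty set. In the first three, the nominal matrix is positive semidefinite.

1. For the perturbations considered by Krebs et al. (2022), the counterpart is a single second-order cone program (SOCP). For the nonconvex set, that paper only obtains nonconvex reformulations (our Theorem 1).
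2. Any number of arbitrary perturbations may be added, provided that each affects at most κ rows. A (1 + ε)-approximation then requires a number of SOCPs that is bounded independently of the size of the LCP (Theorem 2). This is our main result. Given a strictly feasible point, it yields a polynomial-time algorithm for fixed κ and ε (Theorem 3).
3. Exact minimization is NP-hard for κ = 1, and approximation is NP-hard for unrestricted κ. Under the exponential time hypothesis (ETH), the exponent of our method is essentially optimal in ε, Γ, and κ (Theorem 4 and Corollary 1).
4. The existence results of Krebs et al. (2022) hold under weaker assumptions and for both sets. The nonconvex set was left open there. If only q is uncertain, feasibility suffices for every matrix M (Theorem 5).

Section 2 introduces the model. Section 3 contains the counterparts, the approximation scheme, and the lower bounds. Existence and uniqueness are treated in Section 4, traffic equilibria in Section 5, and open questions in Section 6.

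## 2. Problem statement

Let $[n]:=\{1,\dots,n\}$. We consider the uncertain LCP

$$0\le x\perp M(u)x+q(u)\ge0,\qquad M(u):=M^0+\sum_{l\in[m]}u_lM^l,\quad q(u):=q^0+\sum_{l\in[m]}u_lq^l, \tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathcal U$. Thus, M and q may depend on the same parameters. For an integer $\Gamma\ge1$, the set $\mathcal U$ is one of

$$\mathring{\mathcal U}^2_\Gamma:=\{u\in\mathbb R^m:\|u\|_2\le1,\ |\{l:u_l\ne0\}|\le\Gamma\},\qquad \mathcal U^2_\Gamma:=\{u\in\mathbb R^m:\|u\|_2\le1,\ \|u\|_1\le\Gamma\}.$$

We set $\Lambda:=\sqrt\Gamma$ in the first case and $\Lambda:=\Gamma$ in the second, so that $\|u\|_1\le\Lambda$ on $\mathcal U$. A norm without a subscript always denotes

$$\|y\|:=\max_{u\in\mathcal U}u^\top y .$$

It is invariant under permutations and sign changes, is nondecreasing in each $|y_l|$, and satisfies $\|y\|\ge\|y\|_\infty$. Positive (semi)definite matrices need not be symmetric.

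Define

$$s(x):=M^0x+q^0,\qquad g(x):=x^\top s(x),\qquad a_i(x):=\big((M^lx+q^l)_i\big)_{l\in[m]}.$$

The robust counterpart, which minimizes the worst-case gap, then reads

$$\min_{x\in\mathcal X}\ G(x):=g(x)+\Big\|\sum_{i\in[n]}x_ia_i(x)\Big\|,\qquad \mathcal X:=\{x\ge0:\|a_i(x)\|\le s_i(x),\ i\in[n]\}. \tag{2}$$

As in Wu et al. (2011), a point $x\in\mathcal X$ with $G(x)\le\rho$ is called a *ρ-robust solution*. The set $\mathcal X$ is convex, whereas G need not be. The triangle inequality gives

$$0\le g(x)\le G(x)\le2g(x),\qquad x\in\mathcal X. \tag{3}$$

We call a parameter l *regular* if $M^l$ is skew-symmetric (for example, zero), or if $q^l=0$ and $M^l$ is positive semidefinite. All other parameters are *critical*. Let κ be the largest number of nonzero rows of $(M^l,q^l)$ over all critical l, and let κ = 0 if there is no critical parameter. The models in Theorems 1, 2, 4, and 5 of Krebs et al. (2022) have κ = 0. If every entry of M and q has its own parameter, then $\kappa\le1$.

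Let $h_l(x):=|x^\top(M^lx+q^l)|$ for regular l and $h_l(x):=0$ for critical l. Each $h_l$ is a convex quadratic function or the absolute value of a linear function. Let $L_i$ be the set of critical parameters l for which row i of $(M^l,q^l)$ is nonzero, and let $V_i\subseteq\mathbb R^m$ consist of the vectors supported on $L_i$. Finally, $b_i(x)\in V_i$ is obtained from $a_i(x)$ by setting the regular entries to zero. For $x\in\mathcal X$, we have

$$G(x)=g(x)+\Big\|h(x)+\sum_{i\in[n]}x_ib_i(x)\Big\|,\qquad \|b_i(x)\|\le s_i(x). \tag{4}$$

## 3. Tractable counterparts

### 3.1. Regular parameters

We first describe the norm by second-order cone constraints. For $\mathring{\mathcal U}^2_\Gamma$, it is the Euclidean norm of the Γ entries of largest absolute value. This is the dual of the support norm studied by Argyriou et al. (2012), so its convexity is not new.

**Lemma 1.** *We have $\|y\|\le\mu$ if and only if there are $\alpha\ge0$ and $\beta\in\mathbb R^m_{\ge0}$ with*

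$$\Gamma\alpha+\sum_l\beta_l\le\mu,\quad y_l^2\le\mu(\alpha+\beta_l),\ l\in[m],\qquad\text{if }\mathcal U=\mathring{\mathcal U}^2_\Gamma,$$

$$\Gamma\alpha+\|\beta\|_2\le\mu,\quad |y_l|\le\alpha+\beta_l,\ l\in[m],\qquad\text{if }\mathcal U=\mathcal U^2_\Gamma.$$

*Proof.* The second case is shown in the proof of Theorem 2 in Krebs et al. (2022). In the first case, linear programming duality gives, as in their Theorem 1,

$$\|y\|^2=\min\Big\{\Gamma\alpha'+\sum_l\beta'_l:\ \alpha'+\beta'_l\ge y_l^2,\ l\in[m],\ \alpha'\ge0,\ \beta'\ge0\Big\}.$$

For $\mu>0$, substitute $(\alpha',\beta')=\mu(\alpha,\beta)$. For $\mu=0$, both conditions mean $y=0$. For $\mu<0$, both fail. □

The inequalities $y_l^2\le\mu(\alpha+\beta_l)$ are rotated second-order cone constraints. This leads to an exact counterpart for both sets.

**Theorem 1.** *Let $M^0$ be positive semidefinite and κ = 0. Then Problem (2) is equivalent to*

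$$\min_{x\ge0,\,v,\,\mu}\ g(x)+\mu\quad\text{s.t.}\quad h(x)\le v,\quad\|v\|\le\mu,\quad\|a_i(x)\|\le s_i(x),\ i\in[n],$$

*which is an SOCP of size polynomial in n and m.*

*Proof.* All $b_i$ vanish, so the equivalence follows from (4) and the monotonicity of the norm. The function g is convex quadratic, and Lemma 1 applies to the $n+1$ norm constraints. □

### 3.2. Critical parameters

We now state the main result. Solving a feasibility problem means finding a feasible point or reporting that there is none.

**Theorem 2.** *Let $M^0$ be positive semidefinite, $\kappa\ge1$, $\rho>0$, $\varepsilon\in(0,1]$, and*

$$k:=\big\lceil128\,\kappa\min\{\varepsilon^{-2},\ \Lambda\varepsilon^{-1}\}\big\rceil. \tag{5}$$

*There is an algorithm that either returns a $(1+\varepsilon)\rho$-robust solution or correctly reports that no ρ-robust solution exists. It solves at most*

$$B:=4k^2\min\big\{(7k^2n)^{3k},\ (19k^4)^{k8^k}\big\}$$

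*second-order cone feasibility problems, each of size polynomial in n and m.*

**Remark 1.** Theorem 2 also approximates the optimal value $G^*$ of a feasible Problem (2). Let $g^*:=\inf_{\mathcal X}g$, which is the value of an SOCP. By (3), we have $g^*\le G^*\le2g^*$. If $g^*=0$, then g and G have the same minimizers. Otherwise, trying $\rho=(1+\varepsilon)^jg^*$ for $j=1,\dots,\lceil1/\varepsilon\rceil+1$ yields a feasible point of value at most $(1+\varepsilon)^2G^*$.

The proof requires two lemmas. The first shows that errors in different rows accumulate slowly.

**Lemma 2.** *Let $y_i\in V_i$ and $e_i:=\|y_i\|$ for $i\in[n]$. Then*

$$\Big\|\sum_iy_i\Big\|\le\min\big\{\sqrt{2\kappa}\,\|e\|_2,\ \kappa\Lambda\|e\|_\infty\big\}.$$

*Proof.* Let $u\in\mathcal U$, and let $u^i$ agree with u on $L_i$ and vanish elsewhere. Put $\gamma_i:=\|u^i\|_2$ for $\mathring{\mathcal U}^2_\Gamma$ and $\gamma_i:=\max\{\|u^i\|_2,\|u^i\|_1/\Gamma\}$ for $\mathcal U^2_\Gamma$. Then $u^i\in\gamma_i\mathcal U$, and hence $u^\top\sum_iy_i\le\sum_i\gamma_ie_i$.

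Every parameter belongs to at most κ sets $L_i$. Thus, $\sum_i\|u^i\|_2^2\le\kappa$ and $\sum_i\gamma_i\le\sum_i\|u^i\|_1\le\kappa\Lambda$. For $\mathcal U^2_\Gamma$, we also have $\gamma_i^2\le\|u^i\|_2^2+\|u^i\|_1/\Gamma$. So $\sum_i\gamma_i^2\le2\kappa$ holds for both sets, and Hölder's inequality gives the claim. □

Next, we replace each product $x_ib_i(x)$ by a variable $z_i\in V_i$ and define

$$\mathcal K:=\Big\{(x,z):\ x\in\mathcal X,\ \ g(x)+\Big\|h(x)+\sum_iz_i\Big\|\le\rho,\ \ \sum_i\|z_i\|\le\rho\Big\}.$$

The vectors $h(x)$ and $\sum_iz_i$ are supported on the regular and the critical parameters, respectively. As in Theorem 1, the set $\mathcal K$ is therefore convex and has a second-order cone description of polynomial size. From $(x-x')^\top M^0(x-x')\ge0$, we obtain

$$x^\top s(x')+x'^\top s(x)\le g(x)+g(x')\le2\rho\qquad\text{for all }(x,z),(x',z')\in\mathcal K. \tag{6}$$

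All four vectors on the left-hand side are nonnegative.

Let $\delta:=\rho/k$. The second lemma produces small certificates of infeasibility. It is in the spirit of the constraint generation of Clarkson (1995) and the dimension-free Helly theorem of Adiprasito et al. (2020).

**Lemma 3.** *Let $\varphi_i$, $i\in J$, be finitely many nonnegative convex functions whose sum is at most 3ρ on a convex set $\mathcal C$. By solving at most k feasibility problems of the form*

$$w\in\mathcal C,\qquad\varphi_i(w)\le\delta,\quad i\in R, \tag{7}$$

*one finds either a point of $\mathcal C$ with $\varphi_i\le4\delta$ for all $i\in J$, or a set $R\subseteq J$ with $|R|\le3k^2$ for which (7) is infeasible.*

*Proof.* Start with $R=\emptyset$ and repeat the following k times. Solve (7) and stop if it is infeasible. Otherwise, add to R all i with $\varphi_i>\delta$ at the computed point. There are fewer than 3k such indices.

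If k points are computed, each $\varphi_i$ exceeds δ at no more than one of them. At their average, it is thus at most $\delta+3\rho/k=4\delta$. □

By Lemma 2, it suffices to find a point of $\mathcal K$ at which all errors

$$e_i(x,z):=\|z_i-x_ib_i(x)\|$$

are O(δ). We construct it as the average of k points that are computed one after another. The products between a new point and its predecessors are linear in the new point, so they can be bounded by linear constraints. By (6), only O(k) rows need a different treatment, and Lemma 3 supplies candidates for these rows.

*Proof of Theorem 2.* We store all answers, so that identical feasibility problems receive identical answers.

*Step 1: States.* The *scaling problem* of row i is to find $(x',z')\in\mathcal K$ with $x'_is_i(x')\ge\delta$. This is a second-order cone feasibility problem. If it has a solution, we put $\omega_i:=x'_i/(2k)>0$. For $(x,z)\in\mathcal K$, Inequality (6) gives $x'_is_i(x)\le2\rho$ and $x_i\le2\rho/s_i(x')\le2kx'_i$. Hence,

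$$\omega_is_i(x)\le\delta\quad\text{and}\quad x_i\le4k^2\omega_i\qquad\text{on }\mathcal K. \tag{8}$$

A *state* assigns one label to each of at most 3k rows. A label is either a pin or a flag. A *pin* is a number $j\in[4k^2]$. It can be assigned to row i if $\omega_i$ is defined, and it stands for the constraints

$$(j-1)\omega_i\le x_i\le j\omega_i,\qquad\|z_i-j\omega_ib_i(x)\|\le2\delta. \tag{9}$$

A *flag* consists of a time $\tau\in[k-1]$ and a type, a or b. There are at most $6k^2$ possible labels per row.

*Step 2: Evaluating a state.* In rounds $t=1,\dots,k$, we try to compute points $(x^t,z^t)\in\mathcal K$. Write

$$P^t:=\frac1k\sum_{t'\le t}x^{t'},\qquad S^t:=\frac1k\sum_{t'\le t}s(x^{t'}),\qquad P^0:=S^0:=0.$$

These vectors are nonnegative and nondecreasing in t. By (6),

$$(P^t)^\top s(x)+(S^t)^\top x\le2\rho\qquad\text{on }\mathcal K. \tag{10}$$

Depending on its type, a flag with time τ on row i stands for

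$$\|z_i\|\le2\delta,\qquad x_i\le P_i^\tau,\qquad P_i^\tau s_i(x)\le3\delta, \tag{11a}$$

or

$$\|z_i\|\le2\delta,\qquad s_i(x)\le S_i^\tau,\qquad S_i^\tau x_i\le3\delta. \tag{11b}$$

In round t, the pins and the flags with time $\tau<t$ are *active*. Let $\mathcal C_t$ be the set of points of $\mathcal K$ that satisfy the constraints of all active labels. Let $J_t$ be the set of rows without an active label. We apply Lemma 3 to $\mathcal C_t$ and

$$\varphi_i(x,z):=\max\big\{P_i^{t-1}s_i(x),\ S_i^{t-1}x_i,\ \tfrac12\|z_i\|\big\},\qquad i\in J_t.$$

By (10), these functions sum to at most 3ρ. If the lemma gives a point, the round succeeds and this point is $(x^t,z^t)$. Otherwise, the evaluation *fails* in round t with a set R. Note that rounds $1,\dots,t$ depend only on the pins and on the flags with time less than t.

*Step 3: If all rounds succeed, then $\bar x:=P^k$ is $(1+\varepsilon)\rho$-robust.* Let $(\bar x,\bar z)\in\mathcal K$ be the average of the k points. Since s is affine, $s(\bar x)=S^k$. We claim that $e_i(\bar x,\bar z)\le32\delta$ for all i.

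If row i is pinned, the average satisfies (9). Thus, (4) and (8) give $e_i\le2\delta+\omega_is_i(\bar x)\le3\delta$.

If row i is not pinned, then $\|z^t_i\|\le8\delta$ in every round, so $\|\bar z_i\|\le8\delta$. Let τ be the time of its flag, or τ = k if it has none. For $t\le\tau$, we have $i\in J_t$ and therefore

$$P_i^tS_i^t-P_i^{t-1}S_i^{t-1}=\frac{P_i^{t-1}s_i(x^t)+S_i^{t-1}x_i^t}{k}+\frac{x_i^ts_i(x^t)}{k^2}\le\frac{8\delta}{k}+\frac{\rho}{k^2}=\frac{9\delta}{k}.$$

Hence, $P_i^\tau S_i^\tau\le9\delta$. If the row has a flag of type a, then (11a) holds in all later rounds. This gives $P_i^k\le2P_i^\tau$ and $P_i^\tau S_i^k\le9\delta+3\delta$. Type b is symmetric. In all cases, $\bar x_is_i(\bar x)=P^k_iS^k_i\le24\delta$. By (4), we get $e_i\le8\delta+24\delta$, as claimed.

Moreover, $\sum_ie_i\le\sum_i\|\bar z_i\|+g(\bar x)\le2\rho$, so that $\|e\|_2^2\le64\rho^2/k$. Now (4), Lemma 2, and (5) yield

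$$G(\bar x)\le\rho+\Big\|\sum_i\big(\bar x_ib_i(\bar x)-\bar z_i\big)\Big\|\le\rho+\rho\min\Big\{\sqrt{128\kappa/k},\ 32\kappa\Lambda/k\Big\}\le(1+\varepsilon)\rho.$$

*Step 4: The algorithm.* Suppose that the evaluation of a state fails in round t with the set R. A *successor* is obtained by choosing an unlabeled row $i\in R$ and doing one of the following.

- If the scaling problem of row i is feasible, assign a pin to i and delete all flags.
- Assign a flag with time $\tau<t$ to i and delete all flags with time greater than τ.

Assignments with more than 3k labels are discarded. The algorithm performs a breadth-first search from the state without labels up to depth $k8^k$, and it evaluates each state at most once. It returns $\bar x$ as soon as an evaluation succeeds. If none succeeds, it reports that there is no ρ-robust solution.

There are at most $(6k^2n+1)^{3k}$ states in total. Each has at most $3k^2\cdot6k^2=18k^4$ successors, so at most $(19k^4)^{k8^k}$ states lie within the depth limit. A state requires at most $k^2$ problems for its evaluation and at most $3k^2$ scaling problems. This proves the bound B.

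*Step 5: If a ρ-robust solution exists, some evaluation succeeds.* Call a point of $\mathcal K$ a *target* if all its errors $e_i$ are at most δ. By (4), a ρ-robust solution x yields a target with $z_i=x_ib_i(x)$. Fix any target $(x^*,z^*)$ and write $s^*:=s(x^*)$. Row i is *heavy* if $x_i^*s_i^*>\delta$. Since $g(x^*)\le\rho$, there are fewer than k heavy rows.

We call a state *correct* if it has the following two properties.

(i) Every pinned row is heavy, and the target satisfies the constraints of its pin.

(ii) For every flag, say with time τ on row i, the rounds $1,\dots,\tau$ succeed, the target satisfies the constraints of the flag, and

$$\max\{P_i^\tau s_i^*,\ S_i^\tau x_i^*\}>\delta. \tag{12}$$

The initial state is correct. Property (i) allows fewer than k pins. Property (ii) allows fewer than 2k flags, as one sees by applying (10) with the largest flag time. Thus, assignments with these properties are never discarded.

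Suppose that the evaluation of a correct state fails in round t with the set R. By (ii), all its labels are active in this round. So the target lies in $\mathcal C_t$, and all rows in R are unlabeled. The target does not satisfy (7), and hence $\varphi_i(x^*,z^*)>\delta$ for some $i\in R$. We construct a correct successor.

First, let row i be heavy. Then the target is feasible for the scaling problem, so $\omega_i$ is defined. By (8), there is a $j\in[4k^2]$ with $(j-1)\omega_i\le x_i^*\le j\omega_i$, and

$$\|z_i^*-j\omega_ib_i(x^*)\|\le\delta+\omega_is_i^*\le2\delta.$$

The successor with this pin is correct.

Second, let row i not be heavy. Then $\|z_i^*\|\le\delta+x_i^*s_i^*\le2\delta$, so (12) holds with $t-1$ in place of τ. Let τ be the smallest index for which (12) holds. We have $1\le\tau<t$. Assume that $P_i^\tau s_i^*>\delta$. Since $x_i^*s_i^*\le\delta$, it follows that $x_i^*<P_i^\tau$. The minimality of τ and (6) give

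$$P_i^\tau s_i^*=P_i^{\tau-1}s_i^*+x_i^\tau s_i^*/k\le\delta+2\rho/k=3\delta.$$

Thus, the target satisfies (11a). If instead $S_i^\tau x_i^*>\delta$, the same argument gives (11b). Adding this flag and deleting all later flags leaves rounds $1,\dots,\tau$ unchanged. The successor is therefore correct.

Finally, let $n_0$ be the number of pins and $n_\tau$ the number of flags with time τ. In both cases, the vector $(n_0,n_1,\dots,n_{k-1})$ increases strictly in the lexicographic order. On correct states, it takes at most $k\binom{3k-2}{k-1}\le k8^k$ values. Hence, a chain of correct successors reaches a state with a successful evaluation within the depth limit. □

### 3.3. Running time

So far, we have counted convex programs. For the comparison with lower bounds, we also need a bound in the Turing model. Let L denote the encoding length of the input.

**Theorem 3.** *In the setting of Theorem 2, let all data be rational. Suppose that the input contains a rational point $x^\circ$ and a rational $\sigma>0$ with $x_i^\circ\ge\sigma$ and $s_i(x^\circ)\ge\|a_i(x^\circ)\|+\sigma$ for all i. Then the task of Theorem 2 can be carried out in time*

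$$\min\big\{(kn)^{O(k)},\ 2^{2^{O(k)}}\big\}\cdot\operatorname{poly}(L).$$

*Proof.* We run the algorithm with ε/3 and $\rho':=(1+\varepsilon/3)\rho$. This suffices because $(1+\varepsilon/3)^2\le1+\varepsilon$, and it increases k by a factor of at most 9. We write the last constraint of $\mathcal K$ as $\|z_i\|\le w_i$, $\sum_iw_i\le\rho'$, and work in the space $\mathbb R^n\times\prod_iV_i\times\mathbb R^n$. As in (6), all points of $\mathcal K$ satisfy $\sigma\|x\|_1\le x^\top s(x^\circ)\le\rho'+g(x^\circ)$. Thus, $\mathcal K$ lies in a ball of radius $2^{\operatorname{poly}(L)}$.

We solve the feasibility problems by the central-cut ellipsoid method; see Grötschel et al. (1988, Theorem 3.2.1 and its proof). It takes a closed convex set in a known ball, given by an exact membership test and arbitrarily accurate separating hyperplanes. It either finds a point of the set or certifies that its volume is at most a prescribed $v>0$. The number of iterations and the encoding length of the point are polynomial in the dimension, the logarithm of the radius, and $\log(1/v)$. In particular, encoding lengths do not accumulate over the rounds.

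The required oracles are available. For rational $y\ne0$, a maximizer of $u^\top y$ over $\mathcal U$ can be found by sorting, and its entries lie in a real extension of $\mathbb Q$ of degree at most two. For $\mathring{\mathcal U}^2_\Gamma$, one normalizes the Γ entries of largest absolute value. For $\mathcal U^2_\Gamma$, the vector $|u|$ is uniform on the largest entries of $|y|$ or proportional to $(|y|-\alpha)_+$, where α is zero or solves an equation of degree at most two. Hence, every norm constraint can be tested exactly, and a subgradient can be computed in such a field. The same is true for the cone constraint in the scaling problem.

We treat every set of certified volume at most v as empty. Returned points are exactly feasible, so Steps 1–4 remain valid.

Now let $x^*$ be ρ-robust. Put $\tilde x:=(1-\theta)x^*+\theta x^\circ$, $\tilde z_i:=\tilde x_ib_i(\tilde x)$, and $\tilde w_i:=\|\tilde z_i\|+(\rho'-\rho)/(2n)$. All functions involved are $2^{\operatorname{poly}(L)}$-Lipschitz on balls of radius $2^{\operatorname{poly}(L)}$ around the origin. For a suitable $\theta=2^{-\operatorname{poly}(L)}$, this point therefore satisfies all inequalities that define a target with slack at least $2^{-\operatorname{poly}(L)}$. So the set of targets has volume at least some computable $v_0=2^{-\operatorname{poly}(L)}$.

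Choose $v:=v_0/(2B)$, so that $\log(1/v)$ is polynomial in L and k. At most B sets are treated as empty, and hence some target lies in none of them. Step 5 uses a report of infeasibility only to conclude that the fixed target is not in the respective set. It thus applies to this target without change. □

### 3.4. Lower bounds

We use the following known fact. There are constants $\vartheta\in(0,1]$ and $r\in\mathbb N$ for which the following problem, *Gap-3SAT*, is NP-hard. One is given a formula with ν variables and three distinct literals per clause, in which each variable occurs in at most r clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least ϑν clauses. Under the ETH, this cannot be done in time $2^{O(\nu^{1-\eta})}$ for any η > 0. These statements combine the quasi-linear PCP theorem (Dinur, 2007), the reduction to bounded occurrences (Papadimitriou and Yannakakis, 1991), and the sparsification lemma (Impagliazzo et al., 2001).

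**Theorem 4.** *There are constants $c,\varepsilon_0>0$ with the following property for both uncertainty sets. Let $\Gamma,\kappa\ge1$ be integers, let $\varepsilon\in(0,\varepsilon_0]$, and let k be given by (5). Every Gap-3SAT formula with $\nu\le ck$ variables can be transformed, in time polynomial in ν, into data for (1) such that the following holds.*

*(a) We have $n,m=O(\nu)$, the matrix $M^0$ is skew-symmetric, q is certain, and all entries are in $\{0,\pm1\}$. Each $M^l$, $l\in[m]$, has at most κ nonzero entries. A point $x^\circ$ as in Theorem 3 with σ = 1/2 is known.*

*(b) The optimal value of (2) equals ν if the formula is satisfiable. It exceeds $(1+\varepsilon)\nu$ if every assignment violates at least ϑν clauses.*

*Proof.* Partition the 2ν literals into $m:=\lceil2\nu/\kappa\rceil$ groups of size at most κ, and let $l(\lambda)$ be the group of literal λ. We use variables $\xi_\lambda,\pi_\lambda,\zeta_\lambda$ for each literal, $y_C$ for each clause, and $v_j$ for each Boolean variable j. The literals of j are denoted by j and ¬j, and $j(\lambda)$ is the variable of λ. The uncertain LCP is

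$$\begin{aligned}
0\le\xi_\lambda&\perp\pi_\lambda-\sum_{C\ni\lambda}y_C+u_{l(\lambda)}\zeta_{\neg\lambda}\ge0,\\
0\le\pi_\lambda&\perp1-\xi_\lambda\ge0,\\
0\le y_C&\perp\sum_{\lambda\in C}\xi_\lambda-1\ge0,\\
0\le\zeta_\lambda&\perp1-v_{j(\lambda)}\ge0,\\
0\le v_j&\perp\zeta_j+\zeta_{\neg j}-1\ge0.
\end{aligned}$$

Part (a) holds with the point given by $\xi_\lambda=v_j=1/2$, $y_C=\zeta_\lambda=1$, and $\pi_\lambda=r+2$.

Since $M^0$ is skew-symmetric, the objective is $G=g+\|p\|$ with

$$g=\sum_\lambda\pi_\lambda-\sum_Cy_C+\sum_\lambda\zeta_\lambda-\sum_jv_j,\qquad p_l=\sum_{\lambda:\,l(\lambda)=l}\xi_\lambda\zeta_{\neg\lambda}.$$

On $\mathcal X$, we have $\pi_\lambda\ge\sum_{C\ni\lambda}y_C+\zeta_{\neg\lambda}$ and $\sum_\lambda\zeta_\lambda\ge\nu\ge\sum_jv_j$. Therefore,

$$g\ge2\sum_Cy_C+\sum_\lambda\zeta_\lambda\ge\nu.$$

Given a satisfying assignment, let $\xi=\zeta$ be the indicator vector of its true literals, and set $\pi_\lambda=\zeta_{\neg\lambda}$, $y_C=0$, and $v_j=1$. This point is feasible with $g=\nu$ and $p=0$.

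Now suppose that every assignment violates at least ϑν clauses, and take any point of $\mathcal X$. For each Boolean variable, choose a literal with $\zeta_\lambda\ge1/2$ and make it true. Each violated clause contains a literal λ with $\xi_\lambda\ge1/3$. This literal is false, so $\xi_\lambda\zeta_{\neg\lambda}\ge1/6$. There are at least $\vartheta\nu/r$ such literals, which gives $\|p\|_1\ge\beta\nu$ with $\beta:=\vartheta/(6r)$.

The all-ones vector in $\mathbb R^m$ has norm $\min\{\Lambda,\sqrt m\}$. Averaging $p\ge0$ over all permutations of its entries thus shows that

$$G\ge\nu+\beta\nu\min\{\Lambda/m,\ 1/\sqrt m\}. \tag{13}$$

Let $\mu:=\min\{\varepsilon^{-2},\Lambda\varepsilon^{-1}\}$, $c:=\beta^2/516$, and $\varepsilon_0:=\beta^2/2$. Then $k\le129\kappa\mu$ and $\mu\ge1/\varepsilon\ge2/\beta^2$. It follows that

$$m<2\nu/\kappa+1\le258c\mu+1\le\beta^2\mu.$$

Hence, both $\beta\Lambda/m$ and $\beta/\sqrt m$ exceed ε, and (13) proves (b). □

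**Corollary 1.** *Consider the task of Theorem 2 under the assumptions of Theorem 3.*

*(a) Unless P = NP, it cannot be solved in time polynomial in L and 1/ε, even for κ = 1 and any fixed Γ. In particular, exact minimization is NP-hard in this case.*

*(b) For unrestricted κ, it is NP-hard for every fixed $\varepsilon\le\varepsilon_0$, even if m = 1.*

*(c) Under the ETH, it cannot be solved in time $L^{O(k^{1-\eta})}$ for any η > 0. This remains true in each of the following regimes:*

- *κ and Γ are fixed, so that $k=\Theta(1/\varepsilon)$;*
- *κ is fixed and $\Gamma\ge\varepsilon^{-2}$, so that $k=\Theta(1/\varepsilon^2)$;*
- *Γ and $\varepsilon\le\varepsilon_0$ are fixed, so that $k=\Theta(\kappa)$.*

*Proof.* Solving the task with ρ = ν for the instances of Theorem 4 decides Gap-3SAT. For (a), take $\varepsilon=\min\{\varepsilon_0,c/\nu\}$. For (b), take $\kappa=\lceil\nu/c\rceil\ge2\nu$. For (c), choose the free parameter so that $\nu/c\le k=O(\nu)$. Since L is polynomial in ν, the assumed running time would be $2^{O(\nu^{1-\eta}\log\nu)}$, which contradicts the ETH. □

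## 4. Existence and uniqueness

For $\mathcal U^2_\Gamma$ and positive semidefinite matrices, Theorems 9 and 10 of Krebs et al. (2022) show that a feasible counterpart has a solution in two cases. In the first, only q is uncertain and each of its entries is perturbed. In the second, only M is uncertain and some $M^l$, $l\in[m]$, is positive definite.

The next theorem contains both cases. Like the Frank–Wolfe type results of Lee et al. (2026), it rests on the fact that the nonpolyhedral part of the problem stays bounded. The product form of the gap allows a short direct proof.

**Theorem 5.** *Let $\mathcal X\ne\emptyset$. For both uncertainty sets, Problem (2) has a solution under each of the following conditions.*

*(a) The matrix $M^0$ is positive definite.*

*(b) The matrix $M^0$ is arbitrary. For each $l\in[m]$, either $M^l=0$, or $q^l=0$ and $M^l$ is positive semidefinite. Moreover, every $d\in\mathbb R^n$ satisfies*

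$$d^\top M^ld=0\ \text{ for all }l\in[m]\quad\Longrightarrow\quad M^ld=0\ \text{ for all }l\in[m]. \tag{14}$$

*If $M^0$ is positive definite and κ = 0, the solution is unique.*

Condition (14) holds if all $M^l$ vanish, if all are symmetric positive semidefinite, or if one of them is positive definite.

*Proof.* Let $(x^j)$ be a minimizing sequence. We first show that all $a_i(x^j)$ are bounded. In case (a), this follows from (3), because g is coercive.

In case (b), the inequalities $g\ge0$ and $\|\cdot\|\ge\|\cdot\|_\infty$ show that all $(x^j)^\top M^lx^j$ are bounded. Let $W:=\sum_{l\in[m]}(M^l+(M^l)^\top)$, which is symmetric positive semidefinite. Then the component of $x^j$ orthogonal to $\ker W$ is bounded. By (14), every $M^l$ vanishes on $\ker W$, so all $M^lx^j$ are bounded.

After passing to a subsequence, $a_i(x^j)\to\bar a_i$, and all $x_i^j$ and $s_i(x^j)$ converge in $[0,\infty]$. For large j, the point $x^j$ lies in the polyhedron

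$$\mathcal P:=\{x\ge0:\ s_i(x)\ge\|\bar a_i\|\ \text{ for all }i\text{ with }s_i(x^j)\to\infty\}.$$

Let A be the affine map that consists of all $a_i(x)$ and of those $x_i$ and $s_i(x)$ that have a finite limit. The set $A(\mathcal P)$ is a polyhedron and thus closed. Hence, some $\hat x\in\mathcal P$ satisfies $A(\hat x)=\lim_jA(x^j)$. By construction, $\hat x\in\mathcal X$.

Fix $u\in\mathcal U$ and let $f_i(x):=x_i(s_i(x)+u^\top a_i(x))$. On $\mathcal X$, we have $0\le f_i(x)\le2x_is_i(x)$. If both $x_i^j$ and $s_i(x^j)$ have finite limits, then $f_i(x^j)\to f_i(\hat x)$. If one limit is infinite, the other is zero, because the products $x_i^js_i(x^j)$ are bounded. In this case, $\hat x_is_i(\hat x)=0$ and so $f_i(\hat x)=0$. Consequently,

$$\sum_if_i(\hat x)\le\liminf_j\sum_if_i(x^j)\le\inf_{\mathcal X}G.$$

Maximizing over u shows that $\hat x$ is optimal.

If κ = 0 and $M^0$ is positive definite, then $G=g+\|h\|$ is strictly convex, which gives uniqueness. □

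Condition (14) cannot be omitted.

**Example 1.** Let $m=\Gamma=2$, so that both uncertainty sets equal the unit disk, and let

$$M(u)x+q=\big(x_2+(1+u_1)x_3+u_2x_4,\ \ 1-x_1,\ \ -(1+u_1)x_1,\ \ x_4-1-u_2x_1\big)^\top.$$

Here, $x^\top M^0x=x_4^2$, and $M^1$ and $M^2$ are skew-symmetric. So all three matrices are positive semidefinite. A point $x\ge0$ is feasible if and only if $x_1=0$, $x_4\ge1$, and $x_2+x_3\ge\sqrt{x_3^2+x_4^2}$. Thus, $G(x)=x_2+x_4(x_4-1)$ is positive on $\mathcal X$. It tends to zero for $x_4=1$, $x_2=\sqrt{x_3^2+1}-x_3$, and $x_3\to\infty$.

## 5. Case study: Traffic equilibria with uncertain demand sensitivities

In the affine traffic model of Krebs et al. (2022, Section 5), the variables are the route flows and the minimal travel costs of the origin–destination pairs. The data are

$$M=\begin{bmatrix}T&-\Delta^\top\\ \Delta&-D\end{bmatrix},\qquad q=\begin{pmatrix}t\\-d\end{pmatrix}.$$

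Here, (T, t) describes the route costs, (D, d) describes the demand, and Δ assigns routes to pairs. Suppose that the nominal matrices T and −D are positive semidefinite, so that $M^0$ is as well.

An uncertain cost slope on an arc perturbs T by a symmetric positive semidefinite matrix, and uncertainty in t or d leaves M unchanged. These parameters are regular. By Theorems 1 and 5, they can share one uncertainty set of either kind, and the resulting SOCP has a solution whenever it is feasible. The earlier existence theorem for uncertain M does not apply here, because these perturbation matrices have a zero diagonal block.

An entry of D measures how the demand of one pair reacts to the travel cost of another. A parameter for an off-diagonal entry is critical, but it affects only one row. Hence, all entries of D can be made uncertain in addition while $\kappa\le1$. By Theorem 2 and Remark 1, the number of SOCPs needed for a given relative accuracy is then bounded independently of the network.

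## 6. Conclusion

For a positive semidefinite nominal matrix, the Γ-robust LCP with ellipsoidal uncertainty can be approximated to any relative accuracy without semidefinite perturbations, provided that each critical parameter affects boundedly many rows. Under the ETH, the quantity $\kappa\min\{\varepsilon^{-2},\Lambda\varepsilon^{-1}\}$ is essentially the correct exponent of the running time.

Two questions remain open. First, the bound on the number of SOCPs that is independent of n is doubly exponential in k, and Corollary 1 does not exclude a singly exponential bound. Second, our constants are large and we have not implemented the method, so its value for practical computation is untested.

## References

Adiprasito, K., Bárány, I., Mustafa, N.H., Terpai, T., 2020. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry* 64, 233–258.

Argyriou, A., Foygel, R., Srebro, N., 2012. Sparse prediction with the k-support norm. *Advances in Neural Information Processing Systems* 25, 1457–1465.

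Bertsimas, D., Sim, M., 2004. The price of robustness. *Operations Research* 52, 1, 35–53.

Biefel, C., Liers, F., Rolfes, J., Schmidt, M., 2022. Affinely adjustable robust linear complementarity problems. *SIAM Journal on Optimization* 32, 1, 152–172.

Clarkson, K.L., 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42, 2, 488–499.

Cottle, R.W., Pang, J.S., Stone, R.E., 2009. *The Linear Complementarity Problem*. SIAM, Philadelphia, PA.

Dinur, I., 2007. The PCP theorem by gap amplification. *Journal of the ACM* 54, 3, Article 12.

Grötschel, M., Lovász, L., Schrijver, A., 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

Impagliazzo, R., Paturi, R., Zane, F., 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 4, 512–530.

Krebs, V., Müller, M., Schmidt, M., 2022. Γ-robust linear complementarity problems with ellipsoidal uncertainty sets. *International Transactions in Operational Research* 29, 417–441.

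Krebs, V., Schmidt, M., 2020. Γ-robust linear complementarity problems. *Optimization Methods and Software*. https://doi.org/10.1080/10556788.2020.1825708

Lee, J.H., Li, X., Pham, T.S., 2026. An extension of the Frank–Wolfe theorem. arXiv:2612.08692.

Marandi, A., Ben-Tal, A., den Hertog, D., Melenberg, B., 2022. Extending the scope of robust quadratic optimization. *INFORMS Journal on Computing* 34, 1, 211–226.

Mittal, S., Schulz, A.S., 2013. An FPTAS for optimizing a class of low-rank functions over a polytope. *Mathematical Programming* 141, 103–120.

Papadimitriou, C.H., Yannakakis, M., 1991. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences* 43, 3, 425–440.

Vavasis, S.A., 1992. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming* 57, 279–311.

Wu, D., Han, J.Y., Zhu, J.H., 2011. Robust solutions to uncertain linear complementarity problems. *Acta Mathematicae Applicatae Sinica, English Series* 27, 2, 339–352.

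Xie, Y., Shanbhag, U.V., 2016. On robust solutions to uncertain linear complementarity problems and their variants. *SIAM Journal on Optimization* 26, 4, 2120–2159.
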